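# OPTIMAL SEQUENTIAL SEARCH: AN ULTRAMETRIC CRITERION

Claude

*Autonomous unpublished manuscript*

> A random number $n$ of objects are hidden in $m$ boxes according to a random probability vector $\pi$, and one of them is to be found at least expected cost. For any joint law of $(n,\pi)$ and equal search costs, we show that the "most inviting" strategy is optimal for all detection probabilities if and only if the normalized second moments of the box counts form an ultrametric matrix under every posterior. The strategy is then uniformly optimal. If the condition fails, then for every cost vector there are detection probabilities for which no most-inviting strategy is optimal. We list the laws that satisfy the condition when $n$ is fixed, and when $m\ge3$ and $\pi$ is Dirichlet and independent of $n$. This answers the equal-cost question of Assaf and Zamir and disproves their Dirichlet–Poisson conjecture.

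## 1. Introduction

Let $M=\{1,\dots,m\}$ be a set of boxes. A number $n\ge1$ and a probability vector $\pi$ are drawn from a known joint law, with $P(\pi_i>0)>0$ for each $i$. Given $(n,\pi)$, the vector $X=(X_1,\dots,X_m)$ of the numbers of objects in the boxes is multinomial. A look in box $i$ costs $c_i>0$ and detects each object there, independently, with probability $\alpha_i\in(0,1)$. The search ends at the first detection.

A strategy is a sequence $S=(s_1,s_2,\dots)$ of boxes. It is *optimal* if it minimizes the expected total cost $C(S)$. It is *most inviting* if each look maximizes the current probability of success per unit cost. With equal costs, it is *uniformly optimal* if, for every $d$, it maximizes the probability of success within $d$ looks.

For $n=1$ the most-inviting strategy is optimal, by a classical result of Blackwell (see [1], [13]). For known $\pi$, Smith and Kimeldorf [12] showed that it is optimal when $n$ is Poisson conditioned to be positive, and that for $m\ge3$ it can fail otherwise. It can fail even for two boxes [2], although with known $\pi$ and equal costs it is always uniformly optimal.

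Assaf and Zamir [1] introduced the model with random $\pi$. They proved optimality for $n=1$, and for $m=2$ with fixed $n$. By computer they found an equal-cost example in which uniform optimality fails, and they left open whether optimality can fail with equal costs. They closed by asking which joint laws of $(n,\pi)$ make the strategy optimal, and conjectured that a Dirichlet $\pi$ with a positive Poisson $n$ does. For dependent boxes with perfect detection, later work gives approximation guarantees: a factor 4 in general [5], and a factor 2 under conditional negative association [6].

We give an exact criterion. After unsuccessful looks in all boxes, the law of $X$ is the prior reweighted by $e^{-x\cdot X}$, for some $x\in\Omega=(0,\infty)^m$. Write $E_x$ for this posterior expectation. Up to a common positive factor, let $K_{ij}(x)$ be $E_xX_iX_j/(E_xX_i\,E_xX_j)$. We call the law *ultrametric* if

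$$K_{ij}(x)\ge\min\{K_{il}(x),K_{jl}(x)\}\qquad\text{for all }x\in\Omega\text{ and all }i,j,l\in M.\tag{1}$$

The three boxes need not be distinct. (See [4] for ultrametric matrices.)

In Section 2 we show that under (1), with equal costs, every most-inviting strategy is uniformly optimal (Theorem 1). In Section 3 we prove a strong converse: if for even one cost vector a most-inviting strategy is optimal for every $\alpha$, then (1) holds (Theorem 2). Thus for equal costs the closing question of [1], understood as a question about all $\alpha$, is answered completely. Section 4 solves (1) for fixed $n$ (Theorem 3) and for Dirichlet priors (Theorem 4), and gives examples.

The closest analogue of (1) outside search theory is Hirai and Murota's description of quadratic M-convex functions by tree metrics [9]. Our objective is not quadratic, and our converse assumes no exchange axiom. It uses only the total expected cost under a single prior.

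## 2. A sufficient condition

Write $p(k)=P(X=k)$, let $e_i$ be the unit vectors, and let $|\cdot|$ be the $\ell_1$ norm. In Sections 2 and 3 we use only that $p(0)=0$, that each box is occupied with positive probability, and that

$$p(k)>0,\quad |k'|=|k|,\quad \operatorname{supp}k'\subset\operatorname{supp}k\quad\Longrightarrow\quad p(k')>0.\tag{2}$$

In particular, each box is with positive probability the only occupied one. Put

$$F(x)=Ee^{-x\cdot X},\qquad \mu_i(x)=EX_ie^{-x\cdot X},\qquad H_{ij}(x)=EX_iX_je^{-x\cdot X},\qquad K_{ij}=\frac{H_{ij}}{\mu_i\mu_j}.$$

On $[0,\infty)^m$ the function $F$ is continuous, strictly convex and strictly decreasing in each variable. It tends to $0$ if and only if all coordinates tend to infinity. On $\Omega$ it is analytic, with gradient $-\mu$ and Hessian $H$, and both $H$ and $K$ are positive definite. Differentiation gives

$$\partial_l\log(\mu_j/\mu_i)=\mu_l\,(K_{li}-K_{lj}).\tag{3}$$

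Let $a_i=-\log(1-\alpha_i)$. The *state* starts at $x^0=0$, and a look in box $i$ adds $a_ie_i$ to it. If $x^d$ is the state after $d$ looks, then $F(x^d)$ is the probability that all of them fail, and $C(S)=\sum_{d\ge1}c_{s_d}F(x^{d-1})$. The most inviting boxes at $x$ are those that maximize

$$\rho_i(x)=[F(x)-F(x+a_ie_i)]/c_i .$$

Since $X\ne0$, we have $\sum_ic_i\rho_i\ge\alpha_{\min}F$. Hence every most-inviting strategy satisfies

$$F(x^d)\le(1-\alpha_{\min}c_{\min}/|c|)^d.\tag{4}$$

It therefore has finite cost and looks in every box infinitely often.

A *hierarchy* is obtained by splitting $M$ into two nonempty parts, splitting each part again, and continuing down to single boxes. It *fits* the law if, for each of its splits $(A,B)$, the functions $K_{ij}$ with $i\in A$, $j\in B$ all coincide on $\Omega$. By (3), the ratio $\mu_i/\mu_j$ for two boxes of one part then does not depend on the coordinates outside that part. This is Leontief's separability condition [10].

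The first lemma is the usual single-crossing argument (compare [11]).

**LEMMA 1.** *Let $i\neq j$, and suppose that $K_{li}\ge K_{lj}$ on $\Omega$. Then the inequality $F(x+a_je_j)\le F(x+a_ie_i)$ is preserved when $x_l$ increases. If $K_{li}\equiv K_{lj}$, its validity does not depend on $x_l$.*

PROOF. Let the inequality hold at $x\in\Omega$. For $0\le t\le a_i$ define $\zeta(t)\in[0,a_j]$ by

$$F(x+te_i+\zeta(t)e_j)=F(x+a_ie_i).$$

Then $\zeta(a_i)=0$ and $\zeta'=-\mu_i/\mu_j$. Translate this curve by replacing $x$ with $\tilde x=x+se_l$, $s>0$. By (3), the translation does not increase $\mu_i/\mu_j$, so $F$ is nondecreasing in $t$ along the translated curve. Hence

$$F(\tilde x+a_je_j)\le F(\tilde x+\zeta(0)e_j)\le F(\tilde x+a_ie_i).$$

If $K_{li}\equiv K_{lj}$, the same argument allows $s<0$. For $x$ on the boundary of $\Omega$, enlarge $a_j$ slightly to make the inequality strict, apply the result at $x+\delta\mathbf 1$, and pass to the limit. □

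**THEOREM 1.** *If the law is ultrametric and the costs are equal, then for every $\alpha$ every most-inviting strategy is uniformly optimal.*

PROOF. We first find a hierarchy that fits. At a given $x$, let $\kappa$ be the least off-diagonal entry of $K$. By (1), the relation "$i=j$ or $K_{ij}>\kappa$" is an equivalence with at least two classes. Split off one class and repeat within each part. This gives a hierarchy whose equalities hold at $x$. There are finitely many hierarchies, and by analyticity the equalities of each hold either on a null set or everywhere. So one of them fits. For each of its splits $(A,B)$, (1) gives

$$K_{li}\ge K_{lj}\qquad(l,i\in A,\ j\in B),\tag{5}$$

and likewise with $A$ and $B$ exchanged.

Let $M'$ be $M$ or a part of the hierarchy. By Lemma 1, comparisons between boxes of $M'$ do not depend on the looks made outside $M'$. Call a sequence of boxes of $M'$ *greedy in $M'$* if each term is most inviting among the boxes of $M'$. We prove by induction that such a sequence of length $d$ minimizes $F$ among all allocations of $d$ looks to $M'$, whatever the fixed allocation outside. For a single box this is trivial, and for $M'=M$ it is the theorem.

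Let $M'$ split into $(A,B)$. The terms of the sequence that lie in $A$ are greedy in $A$, and similarly for $B$. Extend both subsequences to infinite greedy ones. Let $g(\sigma,\tau)$ be the value of $F$ after $\sigma$ terms of the first and $\tau$ terms of the second. By induction, every allocation of $\sigma$ looks to $A$ and $\tau$ looks to $B$ has value at least $g(\sigma,\tau)$. We claim that

$$g(\sigma,\tau+1)\le g(\sigma+1,\tau)\quad\Longrightarrow\quad g(\sigma+1,\tau+1)\le g(\sigma+2,\tau).\tag{6}$$

Indeed, let $l,i$ be the next two terms in $A$, and let $j$ be the next term in $B$. At $(\sigma,\tau)$, box $j$ is at least as inviting as $l$, which is at least as inviting as $i$. By (5) and Lemma 1, box $j$ is still at least as inviting as $i$ after the look in $l$.

Suppose the given sequence ends at $(\sigma,\tau)$. For each $\tau'<\tau$ it moved from $(\sigma_0,\tau')$ to $(\sigma_0,\tau'+1)$ for some $\sigma_0\le\sigma$. By (6), $g(\sigma',\tau'+1)\le g(\sigma'+1,\tau')$ for all $\sigma'\ge\sigma$. Thus

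$$g(\sigma,\tau)\le g(\sigma+1,\tau-1)\le g(\sigma+2,\tau-2)\le\cdots.$$

The same argument with $A$ and $B$ exchanged completes the induction. □

REMARK 1. The sufficient condition in [1, Lemma 2], which goes back to Blackwell, requires a most inviting box to remain so while other boxes are searched. Theorem 1 makes no such requirement. A look in one box of $A$ may cause another box of $A$ to be overtaken by a box of $B$.

## 3. Necessity of the condition

Fix a cost vector $c$, not necessarily constant. Call the law *$c$-regular* if for every $\alpha$ some most-inviting strategy is optimal. **Throughout this section the law is assumed $c$-regular.**

This assumption concerns only searches that start from the prior. To use it at a posterior $y$, we choose small detection probabilities that force the search through a prescribed state near $y$. There the problem becomes linear, and we can study ties between boxes.

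**LEMMA 2.** *For a nonempty $M'\subset M$, the law of $(X_i)_{i\in M'}$, conditioned to be nonzero, is regular for the costs $(c_i)_{i\in M'}$.*

PROOF. This law inherits (2). Its function $\tilde F$ is an increasing affine function of the restriction of $F$ to the face where $x_l=0$ for all $l\notin M'$.

Fix $\alpha_i$ for $i\in M'$, and let the other $\alpha_l$ tend to $0$. Along a subsequence, optimal most-inviting strategies converge term by term to some $S$. Since $\rho_l\to0$ for $l\notin M'$, the strategy $S$ uses only $M'$, and it is most inviting for $\tilde F$. No permutation of finitely many terms lowers its cost, since that permutation would also improve the approximating strategies.

Let $S'$ be any strategy of finite cost for $\tilde F$, with states $y^d$. As $S$ uses every box of $M'$ infinitely often, we can move finitely many of its looks to the front so that it begins with the first $T$ terms of $S'$. After $T+d$ looks, the state of the rearranged strategy dominates both $y^T$ and the state $x^d$ of $S$. Hence

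$$C(S)\le C(S')+c_{\max}\sum_{d\ge0}\min\{\tilde F(y^T),\tilde F(x^d)\}.$$

The sum tends to $0$ as $T\to\infty$, by (4) and dominated convergence. □

Fix $y\in\Omega$ and put $\beta=\mu(y)$. Let $x^*(t)$ be the minimizer of $F$ on $\{x\ge0:\beta\cdot x=t\}$, so that $x^*(\beta\cdot y)=y$. Define $v=K^{-1}\mathbf 1$ on $\Omega$. While $x^*(t)\in\Omega$, the vector $\mu(x^*(t))$ is proportional to $\beta$. By the implicit function theorem, $dx^*/dt$ is then a positive multiple of $H^{-1}\mu=(v_i/\mu_i)_i$. Thus

$$dx_i^*/dt\ \text{ has the sign of }\ v_i(x^*(t)).\tag{7}$$

**LEMMA 3.** *Let $\varepsilon\to0$ with $a_i/\varepsilon\to c_i/\beta_i$, and follow optimal most-inviting strategies. Let a look in box $i$ take time $\varepsilon c_i$, and let $\xi^\varepsilon(t)$ be the state produced by the looks completed by time $t$. Then $\xi^\varepsilon(t)\to x^*(t)$ for all $t$. Moreover, all coordinates of $v$ are positive on a dense open subset of $\Omega$.*

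PROOF. The increments of $\xi^\varepsilon$ over an interval of length $h$ are $O(h+\varepsilon)$. So every subsequence has a further subsequence converging locally uniformly to a continuous nondecreasing $\xi$ with $\beta\cdot\xi(t)=t$.

Suppose $\xi_i(t_0)=2\delta>0$. Let $\tau$ be the stage of the last look in box $i$ completed by time $t_0$. Omitting this look saves $c_iF(x^{\tau-1})$, and adds $c_i\sum_{d>\tau}c_{s_d}\rho_i(x^{d-1}-a_ie_i)$ to the cost of the later looks. On the other hand,

$$F(x^{\tau-1})\ge F(x^\tau)=\sum_{d>\tau}c_{s_d}\max_j\rho_j(x^{d-1}).$$

Optimality therefore gives

$$\sum_{d>\tau}c_{s_d}\big[\max_j\rho_j(x^{d-1})-\rho_i(x^{d-1})\big]\le\sum_{d>\tau}c_{s_d}\big[\rho_i(x^{d-1}-a_ie_i)-\rho_i(x^{d-1})\big].\tag{8}$$

For small $\varepsilon$ we have $a_i\le\delta/4$, and the states $x=x^{d-1}$ here have $x_i\ge\delta$. For such states,

$$c_i[\rho_i(x-a_ie_i)-\rho_i(x)]\le a_i^2\,EX_i^2e^{a_iX_i-x\cdot X}\le O(\varepsilon^2)\,Ee^{-x\cdot X/2}\le O(\varepsilon^2)F(x)^{1/2}.$$

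By (4), the right side of (8) is $O(\varepsilon)$. The left side is at least

$$\int_{t_0}^\infty\varepsilon^{-1}\big[\max_j\rho_j-\rho_i\big](\xi^\varepsilon(t))\,dt .$$

For $t\ge t_0$, Fatou's lemma gives $\liminf\varepsilon^{-1}\rho_j(\xi^\varepsilon(t))\ge\mu_j(\xi(t))/\beta_j$. For $j=i$ there is convergence, because $\xi_i(t)>0$. A second use of Fatou's lemma shows that $i$ maximizes $\mu_j(\xi(t))/\beta_j$ for almost every $t>t_0$.

Let $t_0$ run through the rationals. Then, for almost every $t$, every $i$ with $\xi_i(t)>0$ is such a maximizer. These are the Kuhn–Tucker conditions for $x^*(t)$. So $\xi=x^*$ almost everywhere, and everywhere by continuity.

In particular $x^*$ is nondecreasing, and (7) gives $v(y)\ge0$. Here $y\in\Omega$ was arbitrary. Also $F(x^*(t))\to0$, so every $x_i^*(t)\to\infty$, and no $v_i$ vanishes identically. The last assertion follows by analyticity. □

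We shall need the behavior of $F$ far from the origin. Let $n_i=\min\{|k|:p(k)>0,\ k_i>0\}$. If $p(k)>0$, then $\sum_ik_i/n_i\ge1$. Equality holds exactly when $n_i=|k|$ for all $i\in\operatorname{supp}k$, and we then call $k$ *minimal*. By (2), each $n_ie_i$ is minimal. Put $b=(1/n_i)_i$. For $x\ge0$, dominated convergence gives

$$e^TF(Tb+x)\to F_0(x)=\sum_{k\text{ minimal}}p(k)e^{-k\cdot x}\qquad(T\to\infty),\tag{9}$$

together with the first two derivatives. The Hessian of $F_0$ is positive definite.

The map $x\mapsto(x_i\mu_i(x))_i$ has Jacobian matrix $\operatorname{diag}(x)[\operatorname{diag}(\mu_i/x_i)-H]$. By (9), this is nonsingular at $Tb$ for large $T$. Call $y\in\Omega$ *good* if this matrix is nonsingular at $y$ and all $v_i(y)>0$. By analyticity and Lemma 3, the good points form a dense open set.

**The linear problem.** Let $y$ be good, let $K=K(y)$, and let $u\in\mathbb R^m$ be a vector of *offsets*. If $w_h$ is the cost spent so far in box $h$, the *index* of box $i$ is $(u-Kw)_i$. A finite word $s_1\cdots s_N$ is *greedy* if each letter has, at its turn, strictly the largest index. For any word, let $I_d$ be the index of $s_d$ at its turn, let $T_d=c_{s_1}+\dots+c_{s_d}$, and put

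$$D_u=\sum_{d=1}^Nc_{s_d}T_dI_d.$$

Two properties follow directly from the definition and the symmetry of $K$.

- **(D1)** Replacing consecutive letters $i,j$ by $j,i$ adds $c_ic_j(\text{index of }i-\text{index of }j)$ to $D_u$. Both indices are taken before the two looks.
- **(D2)** $D_u$ is affine in $u$. The coefficient of $u_h$ is $c_h$ times the sum of the completion times $T_d$ of the looks in box $h$.

Call $u$ *accessible* if there is $\gamma>0$ such that

$$(u+Kw)_l\le\max_h(u+Kw)_h-\gamma|w|\tag{10}$$

whenever $w=(c_hk_h)_h$ with nonnegative integers $k_h$, and $w_l=0$.

**LEMMA 4.** *If $y$ is good and $u$ is accessible, then no permutation of a greedy word has a smaller value of $D_u$.*

PROOF. For $(x,\varepsilon)$ near $(y,0)$, the equation $F(x)-F(x+a_ie_i)=c_i(\varepsilon+\varepsilon^2u_i)$ has a solution $a_i=\varepsilon A_i(x,\varepsilon)$, where $A_i$ is smooth and $A_i(x,0)=c_i/\mu_i(x)$. As $y$ is good, the implicit function theorem gives solutions $x=y^\varepsilon\to y$ of

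$$x_i/A_i(x,\varepsilon)=\varepsilon\lfloor y_i\mu_i(y)/(\varepsilon c_i)\rfloor\qquad(i\in M).$$

Use the detection parameters $a_i=\varepsilon A_i(y^\varepsilon,\varepsilon)$. Then each $y_i^\varepsilon$ is an integer multiple of $a_i$, we have $\rho_i(y^\varepsilon)=\varepsilon+\varepsilon^2u_i$, and Lemma 3 applies.

Consider a state $x=y^\varepsilon+(a_hk_h)_h$, with $k\in\mathbb Z^m$, within sup-distance $\eta$ of $y$. Put $w=(c_hk_h)_h$. Then $\rho_i(x)-\rho_i(y^\varepsilon)=-c_i^{-1}\sum_ha_ia_hk_h\bar H_{ih}$, where $\bar H_{ih}$ is an average of $H_{ih}$ over points within $\eta+O(\varepsilon)$ of $y$. Hence

$$\rho_i(x)=\varepsilon+\varepsilon^2\big[(u-Kw)_i+o(1)|w|\big],\tag{11}$$

where $o(1)\to0$ uniformly as $\eta,\varepsilon\to0$.

Fix $\eta$ so that this error factor is below $\gamma/2$ in absolute value for small $\varepsilon$. Let $x\le y^\varepsilon$, $x\ne y^\varepsilon$, be a state within $\eta$ of $y$. By (10) and (11), no box $l$ with $x_l=y_l^\varepsilon$ is most inviting at $x$. So a most-inviting strategy that visits such a state must go on to visit $y^\varepsilon$. By (7), for $t$ slightly below $\beta\cdot y$, the point $x^*(t)$ is within $\eta/2$ of $y$ and strictly below $y$ in every coordinate. By Lemma 3, the optimal most-inviting strategy therefore visits $y^\varepsilon$ when $\varepsilon$ is small.

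By (11), its next $N$ looks form the given greedy word. Summation by parts shows that these looks, taken in any order, contribute

$$T_NF(x')+\sum_dT_dc_{s_d}\rho_{s_d}=T_NF(x')+\varepsilon\sum_dc_{s_d}T_d+\varepsilon^2D_u+o(\varepsilon^2)$$

to the cost. Here $x'$ is the state after all $N$ looks, and each $\rho_{s_d}$ is evaluated at its turn. The first two terms on the right do not depend on the order, since $2\sum c_{s_d}T_d=T_N^2+\sum c_{s_d}^2$. A permutation with smaller $D_u$ would thus improve an optimal strategy. □

Next we find posteriors at which three given boxes can be studied apart from the others.

**LEMMA 5.** *Any three boxes can be labelled $r,i,j$ so that, for some constants $\theta<1$ and $\Gamma$, the following holds. For every $\Lambda$ there is a nonempty open subset of $\Omega$ on which*

$$\sum_{h\ne l}\frac{K_{lh}}{K_{hh}}<\theta\quad(l\in M),\qquad K_{ij}<\Gamma K_{rr},\qquad K_{ll}>\Lambda K_{rr}\quad(l\ne r).\tag{12}$$

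PROOF. The inequalities are strict and are unaffected by scaling $F$. By (9), it suffices to satisfy them for $F_0$ at one point $x\ge0$. In this proof, $\mu$, $H$ and $K$ refer to $F_0$.

Join two boxes if both are occupied in some minimal $k$. Joined boxes have equal values of $n_l$. Let $r$ have the largest degree in the graph induced on the three boxes. Then, if $i$ and $j$ are joined, both are joined to $r$. Let $R$ be a maximal set of pairwise unjoined boxes containing $r$. Put $x_r=0$, put $x_l=t$ on $R\setminus\{r\}$, and put $x_l=t'$ off $R$. Fix $t\ge0$ and let $t'\to\infty$.

The number $Q_{lh}=H_{lh}/\mu_l$ is the mean of $k_h$ under the weights $k_lp(k)e^{-k\cdot x}$ on minimal vectors. Also $K_{lh}=Q_{lh}/\mu_h$.

- If $l\in R$, the weights concentrate on $n_le_l$.
- If $l\notin R$, they concentrate on the vectors $e_l+(n_l-1)e_h$ with $h\in R$ joined to $l$. Such minimal vectors exist, by (2) and the maximality of $R$.

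Hence $\sum_{h\ne l}K_{lh}/K_{hh}=\sum_{h\ne l}Q_{lh}/Q_{hh}$ tends to $0$ in the first case and to $1-1/n_l$ in the second. Take $\theta=1-1/(2\max_l n_l)$.

For $l\notin R$ we have $K_{ll}\to\infty$, and for $l\in R$ we have $K_{ll}\to e^{n_lx_l}/p(n_le_l)$. So $K_{rr}$ has a positive limit independent of $t$, and the last condition in (12) holds if $t$ and then $t'$ are large.

Finally, $K_{ij}=0$ unless $i$ and $j$ are joined. If they are, both are joined to $r$ and lie outside $R$. Then $H_{ij}=O(e^{-2t'})$, while $\mu_i$ and $\mu_j$ are at least a positive constant times $e^{-t'}$, uniformly in $t$. This gives $\Gamma$. □

**LEMMA 6.** *For any three distinct boxes $r,i,j$, two of the functions $K_{ri},K_{rj},K_{ij}$ coincide on $\Omega$.*

PROOF. Suppose not, and label the boxes as in Lemma 5. For any $\Lambda\geq1$, analyticity gives a good point at which (12) holds and the three values are distinct. Scaling $K$ and $u$ together, we may assume $K_{rr}=1$. Then $K_{rl}<\theta$ for $l\ne r$.

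Take distinct offsets $u_r,u_i,u_j\in(-\delta,\delta)$, and put $u_l=-L$ for the other boxes. We choose a length $N\ge3$, then $L$, then $\Lambda$, all large and depending only on $\theta,\Gamma,c$. The point is chosen next, and a small $\delta$ last.

*These offsets are accessible.* Let $w\ne0$ and $w_l=0$. If $w$ is a multiple of $e_r$, then

$$(u+Kw)_r-(u+Kw)_l\ge(1-\theta)w_r-2\delta\ge(1-\theta)|w|/2.$$

Otherwise put $U=\max_h(Kw)_h$. Since $K_{hh}w_h\le U$ for all $h$, we have $U\ge\Lambda c_{\min}$, $U\ge|w|/m$, and, by (12), $(Kw)_l\le\theta U$. So $\max_h(u+Kw)_h-(u+Kw)_l$ is at least $(1-\theta)U-L-\delta\ge(1-\theta)U/2$.

*The greedy word.* Measure all indices relative to that of $r$.

- No look raises a relative index by more than $c_{\max}$.
- A look in $r$ raises those of $i$ and $j$ by at least $(1-\theta)c_r$.
- A look in $i$ or $j$ lowers the relative index of the other by at most $\Gamma c_{\max}$, and its own by at least $(\Lambda-1)c_{\min}$.

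With the constants chosen as above, the first $N$ letters therefore consist of one $i$, one $j$, and $N-2$ letters $r$. Each comparison between these three boxes tests the sign of a difference of two offsets plus one of finitely many constants. So for small $\delta$ there are no ties, and the word depends only on the order of $u_r,u_i,u_j$. Exchanging $i$ and $j$ if necessary, assume $K_{ri}<K_{rj}$.

*Case 1: $K_{ij}<K_{ri}$.* When $u_r$ is the largest offset, the word begins $r,i,j$. By (D1), changing this to $i,j,r$ adds $c_rc_ic_j(K_{ij}-K_{ri})+O(\delta)<0$ to $D_u$. This contradicts Lemma 4.

*Case 2: $K_{ri}<K_{ij}$.* Let $W$ be the word for $u_r>u_j>u_i$, and $W'$ the word for $u_j>u_r>u_i$. They are permutations of each other. By Lemma 4 and continuity, $D_u(W)=D_u(W')$ whenever $u_r=u_j>u_i$. By (D2), the look in $i$ is completed at the same time in both words.

Now $W$ begins $r,i$, while $W'$ begins with $j$. Hence no $r$ precedes $i$ in $W'$, and $W'$ begins $j,i,r$. Changing this to $i,r,j$ adds $c_rc_ic_j(K_{ri}-K_{ij})+O(\delta)<0$ to $D_u$. This again contradicts Lemma 4. □

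**LEMMA 7.** *Some hierarchy fits the law.*

PROOF. We use a theorem of Böcker and Dress [3] (see also [7, Theorem 3.1]). Let the unordered pairs from a finite set be colored. Suppose that no triangle has three colors, and that there are no four points with $12,23,34$ of one color and $13,14,24$ of another. Then the set is the set of leaves of a rooted tree in which the color of a pair depends only on its last common ancestor.

Color the pair $ij$ by the function $K_{ij}$. A binary refinement of such a tree is a hierarchy that fits. By Lemma 6, it remains only to exclude the four-point pattern.

Put $\nabla_l=-\mu_l^{-1}\partial_l$. Differentiating $H_{ij}=K_{ij}\mu_i\mu_j$ gives

$$-\frac{\partial_i\partial_j\partial_lF}{\mu_i\mu_j\mu_l}=\nabla_lK_{ij}+K_{ij}(K_{il}+K_{jl}).$$

The left side is symmetric in $i$ and $l$, so

$$\nabla_lK_{ij}-\nabla_iK_{lj}=K_{il}(K_{lj}-K_{ij}).$$

Suppose $K_{12}\equiv K_{23}\equiv K_{34}\equiv\varphi$ and $K_{13}\equiv K_{14}\equiv K_{24}\equiv\psi$. Taking $(i,j,l)=(1,3,2)$, $(4,2,3)$, $(3,4,1)$, $(2,1,4)$, we get

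$$\nabla_2\psi-\nabla_1\varphi=\nabla_3\psi-\nabla_4\varphi=\varphi(\varphi-\psi),$$

$$\nabla_1\varphi-\nabla_3\psi=\nabla_4\varphi-\nabla_2\psi=\psi(\psi-\varphi).$$

The sum of the four equations is $0=2(\varphi-\psi)^2$. So $\varphi\equiv\psi$. □

**THEOREM 2.** *Suppose that, for one cost vector $c$ and every $\alpha\in(0,1)^m$, some most-inviting strategy is optimal. Then the law is ultrametric.*

PROOF. Take the hierarchy of Lemma 7. It suffices to prove (5) on both sides of every split. Indeed, (1) then follows by considering the first split that separates the boxes $i,j,l$. In Steps 1–3 we work at a good point.

*Step 1: positive definiteness.* For a split $(A,B)$ with common value $\kappa$, let $K^A=(K_{ih}-\kappa)_{i,h\in A}$, and define $K^B$ similarly. Boxes outside $A\cup B$ contribute equally to the coordinates of $Kv=\mathbf 1$ that lie in $A\cup B$. Hence $K^Av_A=\lambda\mathbf 1$ and $K^Bv_B=\lambda\mathbf 1$ for a common $\lambda$.

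The vector $g=v_A/|v_A|-v_B/|v_B|$, extended by zeros, has sum zero. So

$$0<g^\top Kg=\lambda/|v_A|+\lambda/|v_B|,$$

and $\lambda>0$. Any vector on $A$ can be written as $tv_A+f$ with $f$ of sum zero. The form $K^A$ takes on it the value $t^2\lambda|v_A|+f^\top Kf$. Thus $K^A$ is positive definite, and so is $K^B$.

*Step 2: all small offsets are accessible.* Let $w\ge0$, $w\ne0$ and $w_l=0$. There is a split $(A,B)$ with $l\in B$, $w_B=0$ and $w_A\ne0$. For $i\in A$ we have $(Kw)_i-(Kw)_l=(K^Aw_A)_i$, which is positive for some $i$ by Step 1. By compactness, $\max_h(Kw)_h-(Kw)_l\ge2\gamma|w|$ for a fixed $\gamma>0$. The nonzero vectors in (10) have $|w|\ge c_{\min}$, so (10) holds for all small $u$.

*Step 3: the first split.* Let $(A,B)$ split $M$, with common value $\kappa$. Subtracting $\kappa$ from all entries of $K$ changes no difference of indices. It therefore changes no greedy word and, by (D1), no difference of $D_u$ between permutations. After this subtraction, looks in $A$ do not affect indices in $B$, and conversely.

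Suppose $K_{ii'}<\kappa$ for some $i,i'\in A$. By Step 1, $i\ne i'$. Fix $j\in B$. Consider small distinct offsets of which $u_i$ and $u_j$ are the two largest, the others being in a fixed order.

Run the greedy rule within $A$. Let $W$ be the longest initial run whose letters all have index at least $u_i$ at their turn. Define $W'$ in the same way from $B$ and $u_j$. For any word in $A$ with cost vector $w$,

$$\sum_dc_{s_d}I_d=-\tfrac12w^\top K^Aw+O(|w|).$$

By Step 1, the length of $W$ is therefore bounded, and so is that of $W'$.

Each index involved is an offset plus one of finitely many constants. So, for small offsets, $W$ and $W'$ are fixed words. For the same reason, the largest index in $A$ after $W$, being below $u_i$, is also below $u_j$. The symmetric statement holds for $B$. The greedy word for $M$ thus begins $WW'$ if $u_i>u_j$, and $W'W$ if $u_j>u_i$. By Lemma 4 and continuity,

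$$D_u(WW')=D_u(W'W)\qquad\text{when }u_i=u_j.$$

The first look in $i$ lowers the index of $i$ and raises that of $i'$ above $u_i$. Hence $W$ has a second letter $h\ne i$. By (D2), the coefficient of $u_h$ is strictly larger for $W'W$ than for $WW'$. Varying $u_h$ contradicts the last display. This proves (5) for the first split at good points, and on all of $\Omega$ by continuity.

*Step 4: the other splits.* Let $(A,B)$ split a part $M'$. The ratios $\mu_i/\mu_j$ with $i,j\in M'$ do not depend on the coordinates outside $M'$. Letting those coordinates decrease to $0$, we see that these ratios equal the corresponding ones for the law in Lemma 2. By (3), each difference $K_{li}-K_{lj}$ with $l,i,j\in M'$ has the same sign for both laws. So the hierarchy restricted to $M'$ fits the smaller law, and $(A,B)$ is its first split. That law is regular by Lemma 2. Step 3 gives (5) for it, and hence for the original law. □

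REMARK 2. A uniformly optimal strategy is both most inviting and optimal. So, with equal costs, Theorems 1 and 2 show that the following are equivalent:

- the law is ultrametric;
- for every $\alpha$, some most-inviting strategy is optimal;
- for every $\alpha$, a uniformly optimal strategy exists;
- for every $\alpha$, every most-inviting strategy is uniformly optimal.

## 4. Special priors and examples

We begin with the model of [1], in which $n$ is fixed. For $n=1$ the matrix $K$ is diagonal, so (1) always holds.

Put boxes $i$ and $j$ in the same *group* if $\pi_i=\gamma\pi_j$ almost surely for a constant $\gamma>0$. Two groups *overlap* if, with positive probability, $\pi$ gives positive mass to both.

**THEOREM 3.** *For fixed $n\ge2$, the law is ultrametric if and only if each group overlaps at most one other group. In particular, if $m\ge3$ and $\pi$ has a density on the simplex, then for every cost vector there is an $\alpha$ for which no most-inviting strategy is optimal.*

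PROOF. With $z_i=e^{-x_i}$ and $Z=\pi\cdot z$, we have $F=EZ^n$ and

$$K_{ij}=\frac{n-1}{n}\,\frac{E\pi_i\pi_jZ^{n-2}}{E\pi_iZ^{n-1}\,E\pi_jZ^{n-1}}+\frac{\mathbf 1\{i=j\}}{\mu_i}.$$

The first term depends only on the groups $A,B$ of $i,j$. Call it $\kappa_{AB}$. For $A\ne B$ it is positive exactly when the groups overlap.

Suppose each group overlaps at most one other. It suffices to show that $\kappa_{AA}\ge\kappa_{AB}$ for overlapping groups $A,B$. Let $U$ and $V$ be the sums of $\pi_iz_i$ over $A$ and $B$, and write $\langle Y\rangle=EYZ^{n-2}$. Almost surely $Z=U+V$ whenever $U+V>0$. The required inequality is therefore

$$\langle U^2\rangle\langle V(U+V)\rangle\ge\langle UV\rangle\langle U(U+V)\rangle.$$

This reduces to the Cauchy–Schwarz inequality $\langle U^2\rangle\langle V^2\rangle\ge\langle UV\rangle^2$.

Conversely, assume (1), and suppose that one group overlaps two others. By (1), all three overlap pairwise. Since a hierarchy fits, we can label representatives of them $1,2,3$ so that $K_{13}\equiv K_{23}$. By (3), the rational function $E\pi_1Z^{n-1}/E\pi_2Z^{n-1}$ does not depend on $z_3$. Letting $z_3\to\infty$ shows that it equals the positive constant $\gamma=E\pi_1\pi_3^{n-1}/E\pi_2\pi_3^{n-1}$. So $E(\pi_1-\gamma\pi_2)Z^{n-1}\equiv0$. Applying $\partial/\partial z_1-\gamma\,\partial/\partial z_2$ at $z=\mathbf 1$ gives $E(\pi_1-\gamma\pi_2)^2=0$. Thus boxes 1 and 2 are in the same group, a contradiction.

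If $\pi$ has a density, all groups are single boxes and all overlap, so Theorem 2 gives the last assertion. □

For equal costs and fixed $n$, this unifies the case of known $\pi$ (one group) with the two-box case of [1]. It also covers any two regions of boxes with known proportions inside each region and an arbitrary prior on the division between them.

Write $(\nu)_N=\nu(\nu+1)\cdots(\nu+N-1)$.

**THEOREM 4.** *Let $m\ge3$. Let $\pi$ be Dirichlet with positive parameters $\nu_1,\dots,\nu_m$ of sum $\nu$, and let $n$ be independent of $\pi$. The law is ultrametric if and only if, for some $s\in[0,1)$,*

$$P(n=N)\ \propto\ (\nu)_N\,s^{N-1}/N!\qquad(N\ge1).\tag{13}$$

*That is, either $n=1$, or $n$ is negative binomial with shape $\nu$, conditioned to be positive. In particular, if $n$ is Poisson conditioned to be positive, then for every cost vector there is an $\alpha$ for which no most-inviting strategy is optimal.*

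PROOF. Put $g_N=P(n=N)\,N!/(\nu)_N$. The generating function of $X$ is

$$G(z)=\sum_kg_{|k|}\prod_i(\nu_i)_{k_i}\,z_i^{k_i}/k_i!.$$

Assume (1). After relabelling, $K_{13}\equiv K_{23}$. By (3), the ratio $G_1/G_2$ of partial derivatives does not depend on $z_3$. Set all variables other than $z_1,z_3$ equal to $0$, and let

$$f_q(z_3)=\sum_{k\ge0}g_{k+q}(\nu_3)_k\,z_3^k/k!.$$

Then $f_1>0$ on $(0,1)$, and

$$G_1/\nu_1=f_1+(\nu_1+1)z_1f_2+O(z_1^2),\qquad G_2/\nu_2=f_1+\nu_1z_1f_2+O(z_1^2).$$

Their ratio is $1+z_1f_2/f_1+O(z_1^2)$. So $f_2=sf_1$ for a constant $s\ge0$, which means that $g_{N+1}=sg_N$ for all $N\ge1$. This is (13), and summability forces $s<1$.

Conversely, assume (13). The case $s=0$ is $n=1$. For $s>0$ there is a constant $\gamma>0$ with $F+\gamma=\gamma\prod_i(1-se^{-x_i})^{-\nu_i}$. All off-diagonal entries of $K$ then equal $1/(F+\gamma)$. The diagonal entries are at least as large, because each factor is log-convex. So (1) holds.

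Finally, $(N+1)P(n=N+1)/P(n=N)$ is a positive constant for a Poisson law, whereas under (13) it equals $s(\nu+N)$. Theorem 2 gives the last assertion. □

Thus the conjecture of [1] fails for every $m\ge3$, every Dirichlet prior, every Poisson parameter and every cost vector.

EXAMPLE 1. Failure with equal costs can be checked by hand. Let $n=2$, let all $c_i=1$, and let $\pi$ equal $(0.7,0,0.3)$ or $(0,0.7,0.3)$, each with probability $\frac12$. Here $K_{12}=0<\min(K_{13},K_{23})$.

With perfect detection, the first look succeeds with probability $0.51$ in box 3 and $0.455$ in either other box. The order $3,1,2$ costs $1+0.49+0.245=1.735$, while the order $1,2,3$ costs $1+0.545+0.09=1.635$. By continuity, when all $\alpha_i$ are close to 1, every most-inviting strategy begins $3,1,2$ or $3,2,1$, and is improved by permuting these looks.

EXAMPLE 2. Ultrametric laws can be built on trees of any depth. We borrow the construction used in [8] for nested Archimedean copulas. Take a rooted tree whose leaves are the boxes, and attach independent nonzero subordinators $Y_B$ to its nonroot nodes. Give the root intensity 1. Give node $B$ intensity $Y_B(t)$ when its parent has intensity $t$. Given the intensities, place independent Poisson numbers of objects in the boxes with these means. Finally, condition on the presence of at least one object. This is a law of our model, with $\pi$ the normalized vector of leaf intensities.

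Define $\varphi_i=e^{-x_i}-1$ at the leaves. At any other node put $\varphi_A=\sum_B\Psi_B(\varphi_B)$, where $B$ runs over the children of $A$ and $\Psi_B(s)=\log Ee^{sY_B(1)}$. Then $F$ is an increasing affine function of $\exp\varphi_{\rm root}$.

Write $K[\varphi]_{ij}=\partial_i\partial_j\varphi/(\partial_i\varphi\,\partial_j\varphi)$. For an increasing convex $\Psi$,

$$K[\Psi(\varphi)]_{ij}=K[\varphi]_{ij}/\Psi'+\Psi''/\Psi'^2.$$

A sum of functions of disjoint sets of variables has a block-diagonal matrix. Both operations preserve nonnegative ultrametric matrices, so (1) holds. By Theorem 1, with equal costs the most-inviting strategy is uniformly optimal for all these hierarchical priors.

## 5. Concluding remarks

With unequal costs, (1) remains necessary but is no longer sufficient. Every law with known $\pi$ is ultrametric, and counterexamples for such laws appear in [2] and [12]. We have not determined which ultrametric laws are regular for a given nonconstant cost vector.

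The criterion concerns all detection probabilities at once. For a law that violates (1), the most-inviting strategy may still be optimal for particular values of $\alpha$, and Theorem 2 does not estimate its largest loss. It would be useful to bound that loss in terms of the amount by which (1) fails.
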